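\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\pos}{\mathrm{pos}}

\title{Intuitive Bidding with Markovian Users Who Tire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who raises her bid in a sponsored search auction does not
expect to move down the page. Aggarwal, Feldman, Muthukrishnan and P\'al
proved that the efficient assignment meets this expectation for a Markovian
user whose chance of reading on depends only on the last ad seen. Their proof
uses the fact that the winners are sorted by a single score. No such score
exists once the chance of reading on also depends on the position.

We let the user continue past ad $i$ in position $j$ with probability
$q_i\rho_j$, and prove position monotonicity whenever
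$\rho_1\ge\rho_2\ge\cdots$. The original model is the case of constant
$\rho_j$. With positive values and $0<q_i<1$, a higher bid never lowers an
ad's position, however ties are broken, and this remains true if the ad's own
$q_i$ rises as well. The reason is structural: when exactly two assignments
are optimal, one is obtained from the other by moving only one ad down.

For $k\ge4$ positions, none of the inequalities $\rho_j\ge\rho_{j+1}$ can be
omitted, even if all the $\rho_j$ are arbitrarily close to $1$. Without the
first one, a higher bid can send an ad from position $2$ to position $k-1$.
\end{abstract}

\section{Introduction}

A search engine sells the ad positions on a results page by auction. When ads
are ranked by bid times click-through rate, the effect of a bid is easy to
predict: bidding more can only move an ad up. This ranking ignores the effect
that an ad has on the ads under it. To capture that effect, Aggarwal, Feldman,
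Muthukrishnan and P\'al~\cite{AFMP} and Kempe and Mahdian~\cite{KM} studied a
user who reads from the top and goes on after ad $i$ with probability $q_i$.
The efficient assignment is then more complicated, but the main theorem
of~\cite{AFMP} (their Theorem~4) shows that bidding remains \emph{intuitive}:
both the click probability and the position of an ad are monotone in its bid.

The two halves of that theorem are of different kinds. Click probability is
monotone in the bid for any rule that maximizes total value. Position is
harder, because third place under two harmless ads can attract more clicks
than second place under an ad that drives users away. An efficient auction
might therefore reward a higher bid with a lower position. In this paper we
rule this out for a much larger class of users.

\paragraph{Users Who Tire}
Aggarwal et al.\ propose, as a direction for further work, letting the
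continuation probability depend on the position too. We use the standard
product form of this extension~\cite{KM,FG}, in which position $j$ contributes
a factor $\rho_j$. We say that the user \emph{tires} if
$\rho_1\ge\rho_2\ge\cdots$. Equivalently, the user has a random attention span
with increasing failure rate, the assumption made in~\cite{CLY}. Constant
factors give back the model of~\cite{AFMP}. With other factors, the best order
of two ads depends on where they stand, and one advertiser's bid can reverse
the order of two others. The proof in~\cite{AFMP}, which compares assignments
sorted by a common score, does not apply.

\paragraph{Intuitive Bidding}
Our main result, Theorem~\ref{thm:main}, is that bidding is intuitive for
every user who tires. We assume positive values and $0<q_i<1$; the theorem
then compares every optimal assignment at a lower bid with every optimal
assignment at a higher one. It also extends the conclusion of~\cite{AFMP} in
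two ways. The click probability is monotone for each attention span
separately. In addition, position and click probability are monotone when the
advertiser raises her own $q_i$ along with her bid. If she raises $q_i$ alone,
the same holds for a suitable choice among optimal assignments.

The proof rests on a description of how the optimum changes. If the user tires
and exactly two assignments are optimal, then in passing from one of them to
the other only a single ad moves down (Theorem~\ref{thm:edge}).

\paragraph{Limits of Intuitive Bidding}
For $k\ge4$ positions, the main theorem becomes false if any one of the
inequalities $\rho_j\ge\rho_{j+1}$ is removed (Theorem~\ref{thm:counter}). The
counterexamples are arbitrarily close to the model of~\cite{AFMP}, and the
fall can span almost the whole page. For $k\le3$, position is monotone in the
bid whatever the factors are (Theorem~\ref{thm:three}).

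\subsection{Related Work}
The closest work is~\cite{AFMP}. We know of no earlier extension of its
position theorem to continuation probabilities that depend on both ad and
position. Research on that model has concentrated on algorithms and
equilibria. Kempe and Mahdian~\cite{KM} introduced position multipliers and
gave approximation algorithms. Farina and Gatti~\cite{FG} gave dominance rules
and further algorithms, and bounded the inefficiency of next-price auctions.
In product ranking, Chen, Li and Yang~\cite{CLY} obtained a
$1/e$-approximation for attention spans with increasing failure rate, and
Brubach et al.~\cite{BGMS} a $1/2$-approximation for arbitrary spans. Kletti,
Renders and Loiseau~\cite{KRL} studied the polytope of exposure vectors that
we use, for a constant factor $\rho_j$ and with all items shown.

Several of our tools have precedents. The interchange of adjacent ads comes
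from~\cite{AFMP,KM}, and Theorem~\ref{thm:shift} plays the role of the subset
theorem of~\cite{AFMP} (see also~\cite{CLY}). Lemma~\ref{lem:cut} is modeled
on Sidney's decomposition in scheduling~\cite{Sidney}, and
Lemma~\ref{lem:proj} on the way bounds truncate an isotonic
regression~\cite{BBBB}. We prove all the statements that we need.

\subsection{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:props} develops
the structure of optimal assignments and ends with the main theorem.
Section~\ref{sec:limits} treats users who do not tire, and
Section~\ref{sec:conclusions} lists open questions.

\section{Markov User Model with Position Factors}
\label{sec:model}

There are $n$ ads and $k\le n$ positions. Ad $i$ has click-through rate $p_i$,
bid $b_i$ and continuation probability $q_i$, and its \emph{ecpm} is
$e_i=p_ib_i$. Throughout we assume
\[
e_i>0,\qquad 0<q_i<1,\qquad 0<\rho_j\le1 .
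\]
An \emph{assignment} $S$ is a list of $k$ distinct ads. The user looks at
position $1$. After looking at ad $i$ in position $j<k$, the user looks at
position $j+1$ with probability $q_i\rho_j$. ``Higher'' and ``above'' mean
earlier in the list.

Let $\pos_S(i)$ be the position of $i$, and $Q_S(i)$ the product of the $q$'s
of the ads above it. With $\lambda_j=\rho_1\cdots\rho_{j-1}$, the user looks at
$i$ with probability $r_S(i)=\lambda_{\pos_S(i)}Q_S(i)$. For an unassigned ad
we put $\pos_S(i)=\infty$ and $Q_S(i)=r_S(i)=0$. An assignment is
\emph{optimal} if it maximizes
\[
V(S)=\sum_i e_i\,r_S(i).
\]
The user \emph{tires} if $\rho_1\ge\dots\ge\rho_{k-1}$.

We may think of $\lambda_j$ as the probability that the user's attention span
is at least $j$. A user with span $t$ clicks on ad $x$ with probability
$p_xQ_S(x)$ if $\pos_S(x)\le t$, and otherwise never. We write
\[
S\preceq_x S'\quad\text{if}\quad
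\pos_{S'}(x)\le\pos_S(x)\ \text{ and }\ Q_{S'}(x)\ge Q_S(x).
\]
Thus $S'$ gives $x$ a position at least as high, and at least as many clicks
from users of every span. This relation is transitive and does not depend on
the parameters of $x$.

The following fact, valid for all factors $\rho_j$, lets us deal with ties.

\begin{lemma}\label{lem:vertex}
The vectors $r_S$ are distinct vertices of their convex hull. In particular,
no three are collinear, and any optimal assignment can be made uniquely
optimal by an arbitrarily small change in $e$.
\end{lemma}

\begin{proof}
Let $S=(x_1,\dots,x_k)$. Put $w_{x_j}=\eta^j$, and $w_i=0$ for the other ads.
If $T$ first differs from $S$ in position $j$, then $r_T$ and $r_S$ agree on
$x_1,\dots,x_{j-1}$, while $r_T(x_j)<r_S(x_j)$. So for small $\eta>0$ we have
$w\cdot r_S>w\cdot r_T$ for all $T\ne S$. For the last statement, add a small
positive multiple of $w$ to $e$.
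\end{proof}

\section{Properties of Optimal Assignments}
\label{sec:props}

We first study how to arrange ads that are all to be shown. Until
Theorem~\ref{thm:edge}, the page is infinite, with factors
$1\ge\rho_1\ge\rho_2\ge\cdots>0$. An \emph{order at $s$} of a finite multiset
of ads lists them in consecutive positions starting with $s$. Writing
$\ell_i(v)=e_i+q_iv$, its value given that position $s$ is reached is
\[
V_s(i,X)=\ell_i\bigl(\rho_sV_{s+1}(X)\bigr),\qquad V_s(\emptyset)=0 .
\]
Rearranging a block of consecutive ads does not affect the ads outside it.
Hence each block of an optimal order is itself optimally ordered, and may be
replaced by any other optimal order of the same ads in the same positions. We
call this \emph{locality}.

\subsection{Adjusted ECPM at a Position}

The score of~\cite{AFMP} now depends on the position factor $\sigma$:
\[
a_i(\sigma)=\frac{e_i}{1-\sigma q_i}.
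\]
Let $x_j$ be the ad in position $j$ of an optimal order. Exchanging $x_j$ and
$x_{j+1}$ does not increase the value, which gives the first inequality in
\begin{equation}\label{eq:chain}
a_{x_j}(\rho_j)\ \ge\ a_{x_{j+1}}(\rho_j)\ \ge\ a_{x_{j+1}}(\rho_{j+1}).
\end{equation}
The second holds because the user tires. These inequalities do not amount to
a fixed ranking of the ads.

\begin{example}
Take three positions with $\rho_1=1$ and $\rho_2=0.5$. Let
$(e_1,q_1)=(1,0.8)$, $(e_2,q_2)=(2,0.2)$ and $q_3=0.2$. If $e_3=0.1$, the
optimum is $(1,2,3)$, with value $2.608$. If $e_3=10$, it is $(3,2,1)$, with
value $10.42$. The bid of the third advertiser has reversed the other two.
\end{example}

We can still compare an ad $z$ with any ad of smaller continuation
probability, however far away, by using the factors next to $z$. Put
$\tau(\sigma)=\sigma a_z(\sigma)$, so that
$\ell_z(\tau(\sigma))=a_z(\sigma)$, and let
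\[
g_i(\sigma)=\ell_i(\tau(\sigma))-\ell_z(\tau(\sigma))
=e_i-e_z-(q_z-q_i)\tau(\sigma).
\]
This has the sign of $a_i(\sigma)-a_z(\sigma)$, and it is strictly decreasing
in $\sigma$ when $q_i<q_z$.

\begin{lemma}\label{lem:split}
Suppose an optimal order has $z$ in position $\alpha$, and $q_i<q_z$. If $i$
is above $z$, then $g_i(\rho_{\alpha-1})\ge0$, and hence $e_i>e_z$. If $i$ is
below $z$, then $g_i(\rho_\alpha)\le0$.
\end{lemma}

\begin{proof}
Let $j<l$ be the positions of the two ads. What lies between them acts as the
affine map
\[
f(v)=\rho_j\,\ell_{x_{j+1}}\bigl(\rho_{j+1}\cdots
\ell_{x_{l-1}}(\rho_{l-1}v)\bigr),
\]
with some slope $\kappa\in(0,1]$; if $l=j+1$, then $f(v)=\rho_jv$. The
advantage of putting $i$ first is a positive multiple of
$\ell_i(f(\ell_z(v)))-\ell_z(f(\ell_i(v)))$, which does not depend on $v$. At
the fixed point $v^*$ of the contraction $f\circ\ell_z$, it equals
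\[
(1-\kappa q_z)\bigl(\ell_i(v^*)-\ell_z(v^*)\bigr).
\]
So $\ell_i-\ell_z$ is nonnegative at $v^*$ if $i$ is above $z$, and
nonpositive there if $i$ is below $z$. Since $\ell_i-\ell_z$ is decreasing, it
remains to locate $v^*$.

Suppose $i$ is below $z$, and let $v=a_z(\rho_\alpha)$. For $j<h<l$,
\eqref{eq:chain} gives $a_{x_h}(\rho_h)\le v$, that is,
$\ell_{x_h}(\rho_hv)\le v$. Hence
$f(\ell_z(\tau(\rho_\alpha)))=f(v)\le\rho_\alpha v=\tau(\rho_\alpha)$, and so
$v^*\le\tau(\rho_\alpha)$.

Suppose $i$ is above $z$, and let $v=a_z(\rho_{\alpha-1})$. Now
\eqref{eq:chain} gives $\ell_{x_h}(\rho_hv)\ge v$ for $j<h<l$. Hence
$f(v)\ge\rho_jv\ge\tau(\rho_{\alpha-1})$, and so
$v^*\ge\tau(\rho_{\alpha-1})$.
\end{proof}

\subsection{Shift Structure in Optimal Orders}

Suppose a block of ads is moved one step down the page and then reordered
optimally. The next theorem says that no ad need end up higher than it began.

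\begin{theorem}\label{thm:shift}
Let $A$ be a set of ads with distinct continuation probabilities, and let
$s\ge1$. There are optimal orders $X$ of $A$ at $s$ and $X'$ of $A$ at $s+1$
such that $\pos_{X'}(i)\ge\pos_X(i)$ for all $i\in A$.
\end{theorem}

We prove this together with two lemmas about arrangements with gaps. Let $z$
be an ad with $q_z>q_i$ for all $i\in A$. A \emph{placement} $T$ gives the ads
$i\in A$ distinct positions $T(i)$, and fills all other positions with copies
of $z$, called \emph{blanks}. We cut the page off at a distant position $N$,
whose choice does not affect the difference in value between two placements of
the same set.

The \emph{offset} of an ad is the number of blanks above it. A \emph{range} is
an integer interval $[L,M]$ with $0\le L\le M$. A placement is \emph{in} this
range if all its offsets are, or equivalently if $A$ occupies only positions
in the \emph{window} $L+1,\dots,M+|A|$. An optimal placement in $[L,M]$ is thus
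an optimal order at $L+1$ of $A$ and $M-L$ blanks.

Let $\rho^{(m)}$ be the sequence $\rho^{(m)}_j=\rho_{\min(j,m)}$. Call $e$
\emph{generic} if distinct placements of the same subset of $A$ have distinct
values, under $\rho$ and under every $\rho^{(m)}$. The probabilities of looking
at the non-blank ads determine a placement: they give the order of these ads,
and then their positions one after another. So only countably many
hyperplanes are excluded, and generic vectors are dense. In both lemmas, $e$
is generic and the continuation probabilities in $A$ are distinct.

\begin{lemma}\label{lem:cut}
Suppose that the optimal placement of $A$ in some range has offsets at most
$c$ on $A_1$ and at least $c+1$ on $A_2=A\setminus A_1$, both sets being
nonempty. Let $J$ be any range containing $c$ or $c+1$. Let $X_1$ and $X_2$ be
the optimal placements of $A_1$ alone and of $A_2$ alone within the window that
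$J$ gives to $A$. Then $X_1$ lies entirely above $X_2$, and $X_1\cup X_2$ is
the optimal placement of $A$ in $J$. If $J$ contains both $c$ and $c+1$, its
offsets are again at most $c$ on $A_1$ and at least $c+1$ on $A_2$.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $J\subseteq I$ be ranges, and let $o(i)$ be the offset of $i$ in the
optimal placement of $A$ in $I$. Its offset in the optimal placement in $J$ is
the projection of $o(i)$ onto $J$, that is, the point of $J$ nearest to $o(i)$.
\end{lemma}

We use induction on $|A|$, over all choices of the parameters. The case
$A=\emptyset$ is trivial. Assuming all three statements for smaller sets, we
prove them for $A$ in the order stated.

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $z$ be the ad of $A$ with the largest continuation probability, and use it
as the blank for $A-z$. There are finitely many pairs of orders, so by taking
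limits we may assume that $e$ is generic. The orders of $A$ at $s$ and at $s+1$
are the placements of $A-z$ in $[s-1,s]$ and in $[s,s+1]$.

In the optimal placement of $A-z$ in $[s-1,s+1]$, let $P$, $W$ and $R$ be the
sets of ads with offsets $s-1$, $s$ and $s+1$. By Lemma~\ref{lem:proj}, the set
above $z$ is $P$ in $X$ and is $P\cup W$ in $X'$. By Lemma~\ref{lem:cut} with
$c=s$, the set $W$ is above $R$ in $X$; with $c=s-1$, the set $P$ is above $W$
in $X'$. (These assertions are vacuous if one of the two sets is empty.) Thus,
up to the order within each set,
\[
X=(P,z,W,R),\qquad X'=(P,W,z,R).
\]
The set $W$ occupies the same positions in both, so it has the same order by
locality and genericity. Each of $P$ and $R$ is shifted down by one, and
induction applies to its unique optimal orders. Finally, $z$ moves down.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let the given range be $[L_0,M_0]$, and let $J=[L,M]$. In the given placement,
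position $\alpha=c+|A_1|+1$ holds a blank, with $A_1$ above it and $A_2$ below
it. Put $\sigma=\rho_{\alpha-1}$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:signs}
g_i(\sigma)\ge0\quad(i\in A_1),\qquad g_i(\sigma)\le0\quad(i\in A_2).
\end{equation}

\emph{The two parts do not overlap.}
By locality, the optimal placement of $A_1$ in $[L_0,c+1]$ has offsets at most
$c$. By Lemma~\ref{lem:proj} for $A_1$, the same is true in $[0,K]$ for all
large $K$. By that lemma again, its optimal offsets in any range starting at
$L$ are at most $\max(c,L)$. So $X_1$ ends at or before position
$\max(c,L)+|A_1|\le\alpha$.

Likewise, the optimal placement of $A_2$ in $[\alpha-1,M_0+|A_1|]$ has offsets
at least $\alpha$. Its optimal offsets in $[L,M+|A_1|]$ are therefore at least
$\min(\alpha,M+|A_1|)$, so $X_2$ begins after position $\min(c+1,M)+|A_1|$.
Since $J$ contains $c$ or $c+1$, we have $\max(c,L)\le\min(c+1,M)$. Thus $X_1$
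lies above $X_2$, and $X_1\cup X_2$ satisfies the last assertion of the lemma.

The argument for $A_1$ also applies under $\hat\rho=\rho^{(\alpha-1)}$, because
$\rho$ and $\hat\rho$ rank the placements within positions $1,\dots,\alpha$ in
the same way. Under either sequence, the optimum in $[L,K]$ for large $K$ is the
best placement within positions $L+1,\dots,\alpha$. Hence
\begin{equation}\label{eq:free}
\text{under $\hat\rho$, no placement of $A_1$ in positions after $L$ is better
than $X_1$.}
\end{equation}

\emph{A formula for the value.}
Write $\tau=\tau(\sigma)$, $\theta_i=q_i/q_z$ and $\mu_j=\lambda_jq_z^{j-1}$.
Define numbers $t_j$ and $d_j$ by
\[
t_\alpha=\mu_\alpha q_z\tau,\qquad t_{j-1}-t_j=\mu_je_z,\qquad
d_j=t_j-\mu_jq_z\tau .
\]
Since $\tau=\sigma\ell_z(\tau)$, we have
$d_j-d_{j+1}=\mu_jq_z\ell_z(\tau)(\rho_j-\sigma)$. This is nonnegative for
$j<\alpha$ and nonpositive for $j\ge\alpha$, so $d_j\ge d_\alpha=0$ for all
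$j\ge1$.

Let $T$ be a placement of a subset of $A$, with ad or blank $x_j$ in position
$j$. Put $\Theta_j=\prod_{h<j}\theta_{x_h}$. The value of $T$ is
$\sum_{j\le N}\mu_j\Theta_je_{x_j}$. Subtract the telescoping sum
$\sum_{j\le N}(\Theta_jt_{j-1}-\Theta_{j+1}t_j)$, which depends only on the set
being placed. The $j$th term becomes
$\Theta_j[\mu_j(e_{x_j}-e_z)-(1-\theta_{x_j})t_j]$, which vanishes for a blank.
So, up to this constant, the value is
\[
U(T)=\sum_{i}\Theta_{T(i)}\,\phi_i(T(i)),\qquad\text{where}\quad
\phi_i(j)=\mu_jg_i(\sigma)-(1-\theta_i)d_j .
\]
By~\eqref{eq:signs}, $\phi_i(j)\le\mu_jg_i(\sigma)\le0$ for $i\in A_2$.

Use hats for the same quantities under $\hat\rho$. For $j\le\alpha$ we have
$\hat\phi_i(j)=\phi_i(j)$. For $j\ge\alpha$ we have $\hat d_j=0$ and
$\hat\mu_j\ge\mu_j$, and so
\begin{equation}\label{eq:hat}
\hat\phi_i(j)\ge\max(0,\phi_i(j))\qquad(i\in A_1,\ j\ge\alpha).
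\end{equation}

\emph{Mixing the parts does not help.}
Let $T$ be any placement of $A$ in $J$. Write
$\Theta_{T(i)}=\Theta^1_i\Theta^2_i$, separating the factors that come from
$A_1$ and from $A_2$. The weights $\Theta^2_i$ lie in $[0,1]$ and do not
increase down the page. By summation by parts,
$\sum_{i\in A_1}\Theta^2_i\Theta^1_i\phi_i(T(i))$ is therefore a convex
combination of the sums $\sum_{i\in B}\Theta^1_i\phi_i(T(i))$, where $B$ runs
over the initial segments of $A_1$ in $T$, including the empty one.

Given $B$, leave its ads where they are and put the rest of $A_1$ after both
$B$ and position $\alpha$. By~\eqref{eq:hat}, the sum for $B$ is at most the
$\hat U$-value of this placement. By~\eqref{eq:free}, that is at most
$\hat U(X_1)=U(X_1)$. Hence $A_1$ contributes at most $U(X_1)$ to $U(T)$.

Put $\bar\theta=\prod_{i\in A_1}\theta_i$. The optimality of $X_2$ gives
$\sum_{i\in A_2}\Theta^2_i\phi_i(T(i))\le U(X_2)$. Since
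$U(X_1\cup X_2)=U(X_1)+\bar\theta\,U(X_2)$ and $\Theta^1_i\ge\bar\theta$, we
obtain
\begin{equation}\label{eq:slack}
V(X_1\cup X_2)-V(T)\ \ge\
\sum_{i\in A_2}(\Theta^1_i-\bar\theta)\,\Theta^2_i\,\mu_{T(i)}\,|g_i(\sigma)|
\ \ge\ 0 .
\end{equation}
So $X_1\cup X_2$ is optimal.
\end{proof}

For the remaining lemma we need two claims. The first does not use the
induction or genericity.

\begin{claim}\label{claim:tail}
Let $q_i<q_z$ and $e_i\ge e_z$ for all $i\in W$. Let $S=(z,X)$ and $S'=(X',z)$
be orders of $W+z$ at $s$, where $X$ is optimal at $s+1$ and no ad of $W$ is
lower in $S'$ than in $S$. Let $s\le l<s+|W|$. Then the product of the $q$'s in
positions $s,\dots,l$ is larger in $S$ than in $S'$, and the positions after
$l$ contribute at least as much to $V_s(S)$ as to $V_s(S')$.
\end{claim}

\begin{proof}
Let positions $s,\dots,l$ hold $B+z$ in $S$. In $S'$ they hold $B+m$ for some
$m\in W$, and $q_m<q_z$. Put $E=W\setminus(B+m)$. After position $l$, the order
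$S'$ has some order of $E$ followed by $z$. Replacing this last ad by $m$ does
not lower the value. The order $S$ has an optimal order of $E+m$ in these
positions, and reaches them with larger probability.
\end{proof}

Let $\Psi(o)$ be the best value of a placement of $A$ with all offsets equal to
$o$.

\begin{claim}\label{claim:uni}
If the optimal placement of $A$ in $[o,o+1]$ has all offsets equal to $o$, then
$\Psi(o')>\Psi(o'+1)$ for every $o'\ge o$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:split}, $e_i>e_z$ for all $i\in A$. Consider a page of
$|A|+1$ positions with the nonincreasing factors
$\sigma_l(t)=(1-t)\rho_{o+l}+t\rho_{o'+l}$, for $0\le t\le1$. Let $F(t)$ and
$G(t)$ be the best values of an order of $A+z$ with $z$ first and with $z$ last.
We know that $F(0)<G(0)$, and must show that $F(1)<G(1)$.

Both functions are continuous and piecewise polynomial. At an interior point
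where both are differentiable, each has the derivative of any order attaining
it. By Theorem~\ref{thm:shift} for $A$, we may choose these two orders to
satisfy the hypotheses of Claim~\ref{claim:tail}. The partial derivative of the
value of an order with respect to $\sigma_l$ is the contribution of the
positions after $l$, divided by $\sigma_l$. It is therefore at least as large
for the order with $z$ first. Each $\sigma_l(t)$ is nonincreasing in $t$, so
$F'(t)\le G'(t)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $J=[L,M]$, and let $o^-$ and $o^+$ be the least and greatest of the $o(i)$.

Suppose first that $J$ meets $[o^-,o^+]$. If $o^-=o^+$, the optimum in $I$ lies
in $J$ and we are done. Otherwise choose $c$ with $o^-\le c<o^+$ such that $J$
contains $c$ or $c+1$. Lemma~\ref{lem:cut} expresses the optima in both $I$ and
$J$ as unions of optima for $A_1=\{i:o(i)\le c\}$ and $A_2=A\setminus A_1$.
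Taking the union leaves the offsets of $A_1$ unchanged and lowers those of
$A_2$ by $|A_1|$. By induction, the offset of $i$ in the optimum in $J$ is the
projection of $o(i)$ onto $[L,M+|A_2|]$ if $i\in A_1$, and onto $[L-|A_1|,M]$ if
$i\in A_2$. In the first case $o(i)\le c\le M$, and in the second
$o(i)\ge c+1\ge L$. Both projections thus equal the projection onto $J$.

Now suppose that $J$ misses $[o^-,o^+]$. If the optimum in $J$ had offsets on
both sides of some cut $c,c+1\in J$, then by Lemma~\ref{lem:cut} so would the
optimum in $I$, which is impossible. So all its offsets equal some $o$.

If $L>o^+$, the first case shows that the optimum in $[o^+,o^++1]$ has all
offsets $o^+$. By Claim~\ref{claim:uni}, $\Psi$ is decreasing on $J$, so $o=L$.
If $M<o^-$ and $o<M$, then Claim~\ref{claim:uni} applies at $o$ and gives
$\Psi(o^--1)>\Psi(o^-)$. But by the first case, the optimum in $[o^--1,o^-]$
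has all offsets $o^-$. So $M<o^-$ forces $o=M$. This completes the induction.
\end{proof}

\subsection{Neighboring Optimal Assignments}

We can now describe a tie between two optima. We begin with the case in which
all ads are shown.

\begin{lemma}\label{lem:tie}
Let $\rho$ be strictly decreasing. Suppose that a set of ads with distinct
continuation probabilities has exactly two optimal orders at $s$. Then they are
\[
S=(P,z,X,R)\quad\text{and}\quad S'=(P,X',z,R),
\]
where $P$ and $R$ are lists, and $X$ and $X'$ are optimal orders of the same
nonempty set $W$. Every $i\in W$ has $q_i<q_z$ and $e_i>e_z$, and is no lower in
$S'$ than in $S$.
\end{lemma}

\begin{proof}
We use induction on the number of ads, and renumber the positions so that
$s=1$. Let $z$ have the largest continuation probability. Name the orders so
that $z$ is in position $\alpha$ in $S$ and $\alpha'\ge\alpha$ in $S'$. By
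Lemma~\ref{lem:split}, an ad $i$ above $z$ in $S$ has
$g_i(\rho_{\alpha'})>g_i(\rho_{\alpha-1})\ge0$, so it is above $z$ in $S'$ too.

If $\alpha=\alpha'$, both orders have the same set above $z$ and the same set
below. By locality, one of these sets has a unique optimal order and the other
has exactly two. Apply induction to the latter.

Suppose $\alpha<\alpha'$. We claim that if one optimal order has $A_1$ above $z$
and $A_2$ below $z$, then the other also has $A_1$ above $A_2$. We may assume
that both sets are nonempty. By Lemma~\ref{lem:vertex}, $e$ is a limit of
generic vectors for which the first order is uniquely optimal. For these,
\eqref{eq:slack} holds with $c=0$ and $J=[0,1]$, where $X_1\cup X_2$ is the
first order and $T$ is the other. So it holds at $e$, where its left side is
zero. By Lemma~\ref{lem:split} and the strict decrease of $\rho$, we have
$g_i(\sigma)<0$ for every $i\in A_2$. Hence $\Theta^1_i=\bar\theta$ for all
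these $i$, which proves the claim.

Let $W$ consist of the ads below $z$ in $S$ and above $z$ in $S'$. Applying the
claim to each order gives $S=(P,z,W,R)$ and $S'=(P,W,z,R)$, up to the order
within each set. Each of these blocks has a unique optimal order in its
positions, since otherwise locality would give a third optimum. So $P$ and $R$
are ordered alike in $S$ and $S'$, and Theorem~\ref{thm:shift} applies to the
two orders of $W$. Lemma~\ref{lem:split}, applied to $S'$, gives $e_i>e_z$ on
$W$.
\end{proof}

We now return to the auction with $k$ positions.

\begin{theorem}\label{thm:edge}
Suppose that the user tires and that exactly two assignments are optimal.
\begin{enumerate}
\item[(a)] They can be named $S$ and $S'$ so that exactly one ad $z$ has
$\pos_{S'}(z)>\pos_S(z)$.
\item[(b)] Under either naming, and for every ad $x$, if $r_{S'}(x)\ge r_S(x)$
then $S\preceq_xS'$. If moreover $\pos_{S'}(x)<\pos_S(x)<\infty$, then every ad
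above $x$ in $S'$ is above $x$ in $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a closed ball of positive vectors around $e$ on which every other
assignment is worse than both $S$ and $S'$. As $r_S\ne r_{S'}$, each of the two
is uniquely optimal on an open part of the ball. Perturb the $q_i$ to be
distinct. Perturb and extend $\rho$ to a strictly decreasing positive sequence
with $\rho_k$ close to $0$. If the perturbation is small enough, then throughout
the ball every optimal order of all $n$ ads begins with $S$ or $S'$, and each
beginning occurs on an open set.

By Lemma~\ref{lem:vertex} with $k=n$, the vectors at which three orders have
equal value form finitely many subspaces of codimension two. Join the two open
sets by a segment that avoids these subspaces. The points of the segment where
an optimal order begins with $S$ form a nonempty closed set, and so do those
for $S'$. These sets cover the segment, so they meet. At a common point,
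Lemma~\ref{lem:tie} shows that in one direction only one ad moves down. After
truncation to $k$ positions at most one ad moves down, and one must since
$S\ne S'$.

(b) Use the naming of (a), and suppose that $x$ has different finite positions
in $S$ and $S'$. If $x=z$, the ads above it in $S$ do not move down, so they are
above it in $S'$. Otherwise $j=\pos_{S'}(x)<\pos_S(x)$. Only $z$ can leave the
first $j$ positions, so only $x$ enters them. Every ad above $x$ in $S'$ is
therefore above $x$ in $S$.

In both cases, the assignment in which $x$ is higher has above $x$ a proper
subset of the ads that the other has. It gives strictly larger $Q(x)$ and
$r(x)$. This last statement also holds if $x$ appears in just one assignment.
If $x$ has the same position in both, $Q(x)$ and $r(x)$ are proportional. These
facts give (b) under either naming.
\end{proof}

\subsection{Monotonicity in Bid and Continuation Probability}

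We are ready for the main theorem.

\begin{theorem}\label{thm:main}
Let $1\ge\rho_1\ge\dots\ge\rho_{k-1}>0$. Change the parameters of a single ad
$x$, with $e_i>0$ and $0<q_i<1$ for all ads before and after the change.
\begin{enumerate}
\item[(a)] If $e_x$ strictly increases and $q_x$ does not decrease, then
$S\preceq_xS'$ for every assignment $S$ optimal before the change and every
assignment $S'$ optimal after it.
\item[(b)] If $e_x$ is unchanged and $q_x$ increases, then $S\preceq_xS'$ for
some $S$ optimal before the change and some $S'$ optimal after it.
\end{enumerate}
In particular, a higher bid never lowers the position of $x$, nor its click
probability from users of any given attention span.
\end{theorem}

\begin{proof}
\emph{Raising $e_x$ alone.}
For a given $e$, the optimal assignments are the vertices of a face of the
polytope in Lemma~\ref{lem:vertex}. Each edge of this face is the whole optimal
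face for some nearby $e$, so Theorem~\ref{thm:edge}(b) applies to its
endpoints. In any polytope, one can walk along edges from any vertex to any
prescribed vertex maximizing a linear function, without ever decreasing that
function: follow the simplex method, and then move within the maximizing face.
The same holds for minimizing. Hence two optimal assignments satisfy
$T\preceq_xT'$ whenever $T'$ maximizes $r(x)$ among the optimal assignments, or
$T$ minimizes it.

The optimal value is a convex piecewise linear function of $e_x$. Let
$t_0<\dots<t_m$ consist of the old $e_x$, the breakpoints in between, and the
new $e_x$. Let $T_h$ be optimal throughout $[t_{h-1},t_h]$. Since $r_T(x)$ is the
slope of $V(T)$, the assignment $T_h$ maximizes $r(x)$ among the optima at
$t_{h-1}$ and minimizes it among those at $t_h$. Therefore
\[
S\preceq_xT_1\preceq_x\dots\preceq_xT_m\preceq_xS' .
\]

\emph{Raising $q_x$ alone.}
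We prove (b) for instances perturbed as in Theorem~\ref{thm:edge}: all $n$ ads
are shown, $\rho$ is strictly decreasing, and the $q_i$ with $i\ne x$ are
distinct. We also perturb $e$. This suffices, since as the perturbation
vanishes some pair of orders recurs infinitely often, and their first $k$
entries satisfy (b).

Write $t$ for $q_x$. Choose $e$ so that all orders have different values when
$t$ is the old $q_x$, the new $q_x$, or the $q_i$ of another ad. Require also
that no three orders have equal values at any $t\in(0,1)$. By
Lemma~\ref{lem:vertex}, the first condition excludes finitely many hyperplanes.
The second excludes finitely many one-parameter algebraic families of subspaces
of codimension two. So almost every $e$ will do.

The value of an order $T$ is $H_T+tG_T$, where $tG_T$ is the contribution of the
ads below $x$. As $t$ grows, the optimum changes finitely often. At each change
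exactly two orders are optimal, the old one $T$ and the new one $T'$, and
$G_{T'}>G_T$. By Theorem~\ref{thm:edge}(b), it suffices to show that
$r_{T'}(x)\ge r_T(x)$. Suppose not. Then that theorem gives
$j=\pos_T(x)\le j'=\pos_{T'}(x)$.

Suppose $j<j'$, and let $E$ and $E'$ be the lists below $x$ in $T$ and $T'$. By
the same theorem, every ad of $E'$ is in $E$. The list $E$ is optimal at $j+1$,
and could have begun with $E'$. As the user tires,
$V_{j+1}(E)\ge V_{j+1}(E')\ge V_{j'+1}(E')$. Thus
\[
G_T=r_T(x)\rho_jV_{j+1}(E)\ \ge\ r_{T'}(x)\rho_{j'}V_{j'+1}(E')=G_{T'},
\]
a contradiction.

Suppose $j=j'$. The sets above $x$ differ, so $x$ belongs to the set $W$ of
Lemma~\ref{lem:tie}. Apply Claim~\ref{claim:tail} to the block $W+z$ with
$l=j$. Since $r_T(x)>r_{T'}(x)$, its first conclusion shows that $T$ is the
order with $z$ at the top of the block. By its second conclusion, the part of
the block below $x$ contributes at least as much in $T$ as in $T'$. The ads
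after the block contribute equally. Again $G_T\ge G_{T'}$, a contradiction. This
proves (b).

\emph{Raising both.}
Raise $e_x$ halfway, then raise $q_x$, then raise $e_x$ the rest of the way. Use
the pair supplied by (b) for the middle step. The first and last steps hold for
all optimal assignments, so (a) follows by transitivity.
\end{proof}

If we allow $e_i=0$ or $q_i\in\{0,1\}$, positions can be arbitrary: for
instance, the ads under one with $q_i=0$ are never seen. Taking limits in
Theorem~\ref{thm:main} shows that $S\preceq_xS'$ still holds for some optimal
$S$ and $S'$.

\section{Users Who Do Not Tire}
\label{sec:limits}

We now show that, with four or more positions, each inequality between the
factors in Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:counter}
Let $k\ge4$, $1\le j\le k-2$ and $\varepsilon>0$. There is an instance with $k$
ads, with all factors in $(1-\varepsilon,1]$, and with $\rho_l\ge\rho_{l+1}$ for
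every $l\ne j$, that has the following property. At some bid, ad $x$ is in
position $\min(j+1,k-2)$ in every optimal assignment, and at a higher bid it is
in position $k-1$ in every optimal assignment.
\end{theorem}

\begin{proof}
We build an example on $m$ positions in which $x$ falls from position $2$ to
position $m-1$. We temporarily allow factors slightly above $1$. Dividing all
factors by their maximum, and multiplying all $q_i$ by it, removes this without
changing any value. We then put $k-m$ further positions with factor $1$ on top,
and add $k-m$ ads with such large and rapidly decreasing ecpms that they occupy
these positions, as in Lemma~\ref{lem:vertex}.

Take ads $u,v,x,w$ and a set $F$ of $m-4$ other ads, with
\[
q_u<q_v<q_x<q_w,\qquad q_v<q_f<q_x\quad(f\in F),\qquad
q_u<\prod_{i\ne u,x}q_i .
\]
Write $q(B)=\prod_{i\in B}q_i$, and let $\Pi$ be the product over all $m$ ads.
Start with $e_i=1-q_i$ and all factors equal to $1$. Every order of a block $B$
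then has value $1-q(B)$. A single change within such a block has the following
effect.
\begin{itemize}
\item If one $e_i$ is raised, the optimal orders are those with $i$ first. If it
is lowered, they are those with $i$ last.
\item If the factor after an initial part $B'$ becomes $\sigma$, the value is
$1-\sigma q(B)-(1-\sigma)q(B')$. The optimal orders minimize $q(B')$ if
$\sigma<1$, and maximize it if $\sigma>1$.
\end{itemize}

\emph{The case $j\le k-3$.}
Let $m=k-j+1$. Put $\rho_1=1-\eta$ for a small $\eta>0$, and lower $e_u$ by
$t>0$. An order $T$ beginning with $x_1$ has value
\[
1-\rho_1\Pi-\eta q_{x_1}-t\,r_T(u).
\]
So an optimal order either has $u$ first (type I), or has $v$ first and $u$ last
(type II). The types tie at $t_0=\eta(q_v-q_u)/(1-\rho_1\Pi/q_u)$. Keep $t$ in
$[t_0/2,2t_0]$; type I wins at the left end and type II at the right end.

Make the following changes in turn. Each is smaller than those before it, and
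small enough to preserve all earlier strict comparisons.
\begin{enumerate}
\item Lower $\rho_{m-1}$. The best orders of type I now have $w$ last.
\item Lower $e_v$ and raise $e_w$. The best orders of type I now have $v$ in
position $m-1$, and those of type II have $w$ in position $2$.
\item If $m\ge5$, lower $\rho_{m-2}$. The best orders of type II now have $x$ in
position $m-1$.
\item If $m\ge5$, raise $e_x$. The best orders of type I now have $x$ in
position $2$.
\end{enumerate}
Each conclusion follows by applying the two rules above to the block of
positions still undecided in that type, and does not depend on $t$. The best
orders of the two types are
\[
(u,x,F,v,w)\quad\text{and}\quad(v,w,F,x,u),
\]
and $\rho_2\ge\dots\ge\rho_{m-1}$. By continuity, the types tie for some $t$.
The factors are close to $1$ and $q_u<\prod_{i\ne u,x}q_i$, so $r(x)$ is larger
in type II. A slightly lower bid for $x$ therefore selects type I, and a
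slightly higher one selects type II.

\emph{The case $j=k-2$.}
Let $m=4$, put $\rho_3=1+\eta$, and raise $e_u$ by $t>0$. An order $T$ ending
with $x_4$ has value $1-\rho_3\Pi+\eta\Pi/q_{x_4}+t\,r_T(u)$. An optimal order
either has $u$ last, or has $u$ first and $v$ last. These types tie at
$t_0=\eta\Pi(1/q_u-1/q_v)/(1-\rho_3\Pi/q_u)$. Raise $\rho_1$ slightly, so that
the best orders with $u$ last have $w$ first. Then raise $e_v$ and lower $e_w$
by still smaller amounts. The best orders of the two types are now $(w,v,x,u)$
and $(u,x,w,v)$, and $\rho_1\ge\rho_2$. We finish as before.
\end{proof}

Shorter pages admit no such example.

\begin{theorem}\label{thm:three}
If $k\le3$, then for arbitrary factors in $(0,1]$, a strictly higher bid never
lowers the position of an ad, whichever optimal assignments are chosen.
\end{theorem}

\begin{proof}
We use the walk along edges from the proof of Theorem~\ref{thm:main}. It
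suffices to exclude that $S$ and $S'$ are the only optima, with
$r_{S'}(x)\ge r_S(x)$ and $x$ lower in $S'$. This would require $S=(u,x,y)$ and
$S'=(v,w,x)$ with $q_u\le\rho_2q_vq_w$. In particular $q_u<q_v$ and $u\ne v,w$.

Since $(u,w,x)$ is worse than $S$, we have $V_2(w,x)<V_2(x,y)$. If $y\ne v$, then
$(v,x,y)$ would beat $S'$, so $y=v$. Since $(v,x,u)$ does not beat $S'$, we get
$V_2(x,u)\le V_2(w,x)<V_2(x,v)$, and thus $e_u<e_v$. But then
\begin{align*}
V(v,x,u)-V(S)
&=e_v-e_u+\rho_1(q_v-q_u)e_x+\rho_1\rho_2q_x(q_ve_u-q_ue_v)\\
&>(e_v-e_u)(1-\rho_1\rho_2q_xq_u)>0,
\end{align*}
contrary to the optimality of $S$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusions}

Intuitive bidding does not require a common score by which the ads are sorted.
In the Markov model with position factors, it is enough that the user tires. On
pages with at least four positions, a single small increase from one factor to
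the next can destroy it.

Theorem~\ref{thm:counter} does not say that every sequence of factors with an
increase admits a counterexample, and for $k=3$ none does. It remains open to
describe, for $k\ge4$, exactly which sequences make position monotone for all
sets of ads. One can also ask about continuation probabilities $q_{ij}$ that are
not products, and about pages with several columns of ads. Finally, our results
concern exact optima; they do not show that an approximately efficient
assignment rule keeps positions monotone.

\end{document}
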